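# A row-deletion condition for the consistency of the AIC in multivariate linear models with exchangeable errors and many explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AIC can select variables consistently in a multivariate linear model when the dimension $p$ grows with the sample size $n$. We study this property for all error matrices with exchangeable rows and a nonsingular sample covariance matrix, assuming neither moments nor independent coordinates. All subsets of $k$ explanatory variables may be searched, with $k$ proportional to $n$. We assume $p/n\to c_0\in(0,1)$, an intercept, $o(n)$ true variables, and two deterministic conditions on the hat matrix. We prove that the errors that are asymptotically least favourable for overfitting are those whose effect is to delete $p$ observations at random. Given a signal condition, this yields a condition on the design and the penalty that is sufficient for consistency under all such errors and, outside a boundary case, necessary. For almost every design with i.i.d. normal or bounded symmetric entries, the resulting boundary for the AIC is the one known for i.i.d. error entries with four moments. No design has a larger consistency region, and we exhibit designs whose region is strictly smaller.

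**MSC 2020 subject classifications:** Primary 62J05; secondary 62H12, 60B20.

**Keywords and phrases:** AIC, determinantal measure, exchangeability, high-dimensional asymptotic framework, least favourable distribution, variable selection.

## 1. Introduction

Consider an $n\times p$ response matrix $Y$ and a nonrandom $n\times k$ design $X$, with $\operatorname{rank}(1_n,X)=k+1$ and $n-p-k-2>0$. A subset $j$ of $\omega=\{1,\dots,k\}$ with $k_j$ elements specifies a candidate model. It is the normal regression of $Y$ on an intercept and the columns $X_j$, with an unrestricted covariance matrix. Normality serves only to define the likelihood. The data come from

$$Y=1_n\mu'+X\Theta+\mathcal E, \tag{1.1}$$

where the nonzero rows of $\Theta$ are indexed by $j_*$. We write $k_*=k_{j_*}$.

For fixed $p$, the AIC [2] overfits with positive limiting probability. Yanagihara, Wakaki and Fujikoshi [23] showed that this changes when $p/n\to c_0$. For normal errors and a strong signal, the AIC is consistent if $c_0<c_{\rm a}\approx0.797$ and inconsistent if $c_0>c_{\rm a}$. Their Theorem 3.2 treats a fixed family of models, and their Theorem 3.3 allows polynomially many models of size $o(n)$. See also [11].

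Yanagihara [22] removed normality for a fixed set of explanatory variables, under moment conditions. The closest result for large $k$ is due to Bai, Fujikoshi and Hu [6] and Bai, Choi, Fujikoshi and Hu [4]. They take $k/n\to\alpha$, a fixed $k_*$, and errors that are linear transforms of i.i.d. entries with four moments. Overfitting by the AIC is then decided by the sign of

$$\phi(\alpha,c_0)=2\alpha c_0+\log\frac{(1-c_0)^{1-c_0}(1-\alpha)^{1-\alpha}}{(1-c_0-\alpha)^{1-c_0-\alpha}}. \tag{1.2}$$

Kick-one-out rules with large $k$ have been analysed under normality [18] and under the same i.i.d. structure [5]. That structure excludes the multivariate $t$ distribution, for example. The exclusion matters, because a common random scale changes high-dimensional spectral limits [9].

This paper removes the distributional structure while keeping $k$ proportional to $n$. All limits are taken as follows.

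- *The high-dimensional framework:* $n\to\infty$, $p/n\to c_0\in(0,1)$ and $k_*/n\to0$. The number $k$ may be bounded or may grow as fast as $n$. The design, the parameters and the error distribution may depend on $n$.

Our main theorem concerns designs satisfying two conditions on submatrices of the hat matrix. It reduces overfitting under arbitrary exchangeable errors to a calculation on the design alone: delete $p$ rows at random, and compare the resulting loss of log-determinant with the penalty. We evaluate this loss for a class of random designs. We also show that $\phi<0$ forces the all-subsets AIC to fail for every design and every exchangeable error distribution.

The gain over [4, 6, 23] is the class of errors, and the price is a condition on the design. Section 4 shows that some such condition is unavoidable. We do not treat $c_0=0$, which [23] includes, or the exact weak-signal thresholds studied in [4, 6].

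Several ideas in the proofs come from elsewhere. Permutation symmetry of the errors is a classical tool in robustness studies [8]; for the present problem see [22]. Averaging a determinant over signs or permutations is familiar from [14, 17]. Lemma A.1 is suggested by the asymptotic freeness over the diagonal of Au et al. [3]. Their theorem gives convergence in probability, whereas a search over $2^k$ models needs a failure probability below every exponential, which we prove directly.

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 evaluates the boundaries numerically, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $J=1_n1_n'/n$, let $P_j$ be the orthogonal projector onto the column space of $(1_n,X_j)$, and let $P=P_\omega$. We consider the criteria

$$\mathrm{IC}_m(j)=\mathcal L(j)+m(j),\qquad \mathcal L(j)=n\log\det\hat\Sigma_j,\qquad \hat\Sigma_j=\frac1nY'(I_n-P_j)Y,$$

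where $m(j)$ is nonrandom. With $\nu_j=p(k_j+1)+p(p+1)/2$, the standard penalties are

$$m(j)=\begin{cases}2\nu_j&(\mathrm{AIC})\\ 2n\nu_j/(n-p-k_j-2)&(\mathrm{AIC_c})\\ \nu_j\log n&(\mathrm{BIC}).\end{cases}$$

Put $j_+=j\cup j_*$, $r_j=\#(j\setminus j_*)$ and $s_j=\#(j_*\setminus j)$. The candidate family $\mathcal J$ is assumed to contain $j_*$, and to contain $j_+$ whenever it contains $j$. Nested families containing $j_*$ and the family of all subsets have this property. Let $\mathcal J_+=\{j\in\mathcal J:j\supseteq j_*\}$ and $\mathcal J_-=\mathcal J\setminus\mathcal J_+$.

We write $\hat j_m=j_*$ for the event that $\hat\Sigma_{j_*}$ is nonsingular and $j_*$ is the unique minimizer of $\mathrm{IC}_m$ on $\mathcal J$. A criterion is *consistent* if the probability of this event tends to 1.

Since the errors need not have a covariance matrix, we measure the signal by the realized noncentrality matrix

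$$\Omega_j=S^{-1/2}\Theta'X'(I_n-P_j)X\Theta S^{-1/2},\qquad S=\mathcal E'(I_n-J)\mathcal E .$$

We next define the deletion statistic. For $T\subseteq\{1,\dots,n\}$, let $B[T]$ be the principal submatrix of $B$ indexed by $T$, and put

$$\ell_j(T)=-\log\det(I-P_j[T]).$$

This is the decrease in the log-determinant of the Gram matrix of $(1_n,X_j)$ when the rows in $T$ are removed. Let $T_n$ be a uniformly random set of $p$ rows. The *deletion margin* is

$$M_n=\min_{j\in\mathcal J_+\setminus\{j_*\}}\frac1{r_j}\left\{\frac{m(j)-m(j_*)}n-\ell_j(T_n)+\ell_{j_*}(T_n)\right\}. \tag{2.1}$$

An empty minimum is $+\infty$, and we set $M_n=0$ if $\ell_{j_*}(T_n)=\infty$. The distribution of $M_n$ involves neither the errors nor the sizes of the coefficients.

We use the following assumptions. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Assumption 1.** The rows of $\mathcal E$ are exchangeable, and $S$ is nonsingular with probability tending to 1.

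**Assumption 2.** There is $\kappa\in(0,1)$ such that $\|P[T]\|\le1-\kappa$ holds

- (a) for every $T$ with $\#T\le\kappa n$, when $n$ is large; and
- (b) with probability tending to 1 for a uniformly random $T$ of size $p+\lfloor\kappa n\rfloor$.

**Assumption 3.** $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\ \max_{k_j\le\varepsilon n,\ \#T\le\varepsilon n}\|P_j[T]\|=0$.

The inequality in Assumption 2 says that every vector in the range of $P$ keeps a fraction $\kappa$ of its squared length outside $T$. It is a weak form of the erasure robustness of [10]. Assumption 3 says that a combination of few columns cannot concentrate on few observations. Both assumptions depend only on the design and $p$.

## 3. Main results

The first theorem identifies the least favourable errors. It is proved in Appendix A.1.

**Theorem 3.1.**

(i) *Suppose that Assumptions 1–3 and the following signal condition hold.*

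**C1.** *With probability tending to 1, every $j\in\mathcal J_-$ satisfies*

$$\log\det(I_p+\Omega_j)>\frac{m(j_+)-m(j)}n+s_j\log3 .$$

*Then, for every $\delta>0$,*

$$\Pr(\hat j_m=j_*)\ge\Pr(M_n>\delta)-o(1).$$

*Assumption 2 may be omitted if $k=o(n)$.*

(ii) *For every design and penalty, there are errors with i.i.d. elliptical rows and finite moments of all orders such that*

$$\Pr(\hat j_m=j_*)\le\Pr(M_n\ge0)+1/n,$$

*whatever the nonzero rows of $\Theta$ are.*

Thus, under the design assumptions and C1, the criterion is consistent for all exchangeable errors if $\Pr(M_n>\delta)\to1$ for some $\delta>0$. It can be so only if $\Pr(M_n\ge0)\to1$. For submodels of $j_*$, condition C1 is also necessary up to an additive constant per omitted variable; see (A.5).

When $k=o(n)$, equation (A.4) gives

$$M_n=\min_{j\in\mathcal J_+\setminus\{j_*\}}\frac{m(j)-m(j_*)}{nr_j}+\log(1-c_0)+o_p(1).$$

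This extends the overfitting condition of [23] to all-subsets search and exchangeable errors, under Assumption 3.

Condition C1 can be checked from the usual noncentrality matrix

$$\Delta_j=\Sigma^{-1/2}\Theta'X'(I_n-P_j)X\Theta\Sigma^{-1/2},$$

where $\Sigma$ is positive definite. The following corollary is proved in Appendix A.5. Its case (b) includes multivariate Cauchy errors.

**Corollary 3.1.** *Suppose that Assumption 1 holds, and that either*

- (a) *each row of $\mathcal E$ has covariance matrix $\Sigma$; or*
- (b) *$k_*$ is bounded and the rows are i.i.d. copies of $\varrho\Sigma^{1/2}g$, where $g\sim N_p(0,I_p)$ and $\varrho>0$ is independent of $g$, with a distribution not depending on $n$.*

(i) *Condition C1 holds if*

$$\min_{j\in\mathcal J_-}\frac1{s_j}\left\{\log\det\Big(I_p+\frac{\Delta_j}{nk_*}\Big)-\frac{m(j_+)-m(j)}n\right\}\to\infty .$$

(ii) *Let $k$, $j_*$ and $\mathcal J$ be fixed, and let Assumption 3 hold. Suppose that each $\Delta_j$, $j\in\mathcal J_-$, has constant rank $\gamma_j\ge1$ and nonzero eigenvalues of exact order $np$. Then the conditions of [23, Theorem 3.2] still imply consistency:*

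$$\lim\frac{m(j)-m(j_*)}{n\log p}>-\gamma_j\quad(j\in\mathcal J_-),\qquad \lim\frac{m(j)-m(j_*)}{pr_j}>-\frac{\log(1-c_0)}{c_0}\quad(j\in\mathcal J_+\setminus\{j_*\}).$$

The next result bounds the selection probability for finite $n$, with no condition on the design. It is proved in Appendix A.6.

**Theorem 3.2.** *If the rows of $\mathcal E$ are exchangeable, then every $j\in\mathcal J_+\setminus\{j_*\}$ satisfies*

$$\Pr(\hat j_m=j_*)\le\exp\Big\{\frac{m(j)-m(j_*)}n\Big\}\prod_{i=1}^{r_j}\Big(1-\frac p{n-i}\Big).$$

*In particular, if $\omega\in\mathcal J$ and $k/n\to\alpha\in(0,1-c_0)$, the AIC selects $j_*$ with probability at most $\exp\{n\phi(\alpha,c_0)+o(n)\}$.*

We now compute the deletion loss for designs with $k$ proportional to $n$. The proof is in Appendix A.7.

**Theorem 3.3.** *Let $\beta\in(0,1]$ and $k/n\to\alpha\in(0,\beta(1-c_0))$. Let $X=Z\Xi$, where $\Xi$ is any nonrandom nonsingular $k\times k$ matrix. Suppose that the first $\lfloor\beta n\rfloor$ rows of $Z$ have i.i.d. entries and that the other rows are zero. The entries have a fixed symmetric distribution of variance 1, which is normal or bounded. Then almost every sequence of designs satisfies Assumptions 2 and 3, and*

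$$\max_{j\subseteq\omega}\Big|\frac{\ell_j(T_n)}n-\psi_\beta\Big(\frac{k_j}n\Big)\Big|\xrightarrow{p}0,\qquad \psi_\beta(x)=\int_0^x\log\frac{\beta-u}{\beta(1-c_0)-u}\,du .$$

The exceptional set of designs does not depend on the errors. The error distribution in the following corollary may therefore be chosen after the design has been seen. The proof is in Appendix A.8.

**Corollary 3.2.** *Fix a sequence of designs outside the exceptional set of Theorem 3.3, and let $\mathcal J$ consist of all subsets.*

(i) *If $\phi(\alpha/\beta,c_0)>0$, the AIC is consistent whenever Assumption 1 and C1 hold. If $\phi(\alpha/\beta,c_0)<0$, its selection probability tends to 0 for some errors with i.i.d. elliptical rows.*

(ii) *If $\beta=1$, the $\mathrm{AIC_c}$ is consistent whenever Assumption 1 and C1 hold.*

(iii) *The BIC is consistent whenever Assumption 1 and C1 hold.*

By Theorem 3.2, the designs with $\beta=1$ attain the best possible boundary for the AIC. Note that C1 is more demanding for the BIC, whose penalty contributes $s_j(p/n)\log n$ to its right-hand side.

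## 4. Numerical study

Table 1 lists the upper limits on $\alpha$ given by Corollary 3.2. The values are computed from (1.2), without simulation.

**Table 1.** Upper limits on $\alpha=\lim k/n$ in Corollary 3.2

| $c_0$ | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|
| AIC, $\beta=1$ | 0.73 | 0.56 | 0.37 | 0.13 |
| AIC, $\beta=1/2$ | 0.36 | 0.28 | 0.18 | 0.07 |
| $\mathrm{AIC_c}$, $\beta=1$ | 0.90 | 0.70 | 0.50 | 0.30 |

For example, take $c_0=\alpha=0.3$. Since $\phi(0.3,0.3)\approx0.047$, this point lies inside the consistency region of [4, 6]. With $\beta=1$, the AIC is consistent there for all errors satisfying Assumption 1 and C1. With $\beta=1/2$, we have $\phi(0.6,0.3)\approx-0.026$, and some elliptical errors make the AIC fail however strong the signal is.

Other designs can do worse. Let $j_*=\emptyset$ and $k=\lfloor\alpha n\rfloor$ with $0<\alpha<\min\{1/2,1-c_0\}$, and let the $l$th column of $X$ be $e_{2l-1}-e_{2l}$, where the $e_i$ are the coordinate vectors. With probability tending to 1, $T_n$ contains the support of some column. Then $M_n=-\infty$ for all-subsets search, and no penalty is consistent for all exchangeable errors.

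## 5. Conclusion and discussion

Under Assumptions 2 and 3, the question whether an information criterion overfits for some exchangeable error distribution reduces, up to a boundary case, to random deletion of $p$ rows of the design. Arbitrary dependence among the responses and arbitrarily heavy tails do no further harm. For the designs of Theorem 3.3 with $\beta=1$, they do not move the overfitting boundary at all.

We have not decided the case in which $M_n$ tends to 0. Proportional $k_*$ and the case $c_0=0$ also remain open for this class of errors.

## Appendix

Below, $\Pi$ is the matrix of a uniformly random permutation $\pi$, with $\Pi e_u=e_{\pi(u)}$, and $H^\pi=\Pi H\Pi'$. All projectors are orthogonal. Auxiliary symbols are local to each subsection.

We use two known facts. The first is Talagrand's convex concentration inequality for permutations [20], in the form of [1, Theorem 3.1]. If $x\in[-b,b]^N$, $f$ is convex and 1-Lipschitz, and $\xi=f(\Pi x)$, then for an absolute constant $C$,

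$$\Pr(|\xi-E\xi|>t)\le2\exp\{-t^2/(Cb^2)\}. \tag{A.1}$$

In particular, $\operatorname{Var}\xi=O(b^2)$.

Second, a projector $H$ of rank $q$ defines a probability measure $\mu_H(T)=\det H[T]$ on sets of size $q$. It satisfies $\sum_{T\supseteq F}\mu_H(T)=\det H[F]$ for every set $F$; see [16]. The average of $\mu_{H^\pi}$ over $\pi$ is uniform. Hence every family $\mathcal G$ of sets of size $q$ satisfies

$$\Pr\{\mu_{H^\pi}(\mathcal G)\ge1/n\}\ge\#\mathcal G\Big/\binom nq-\frac1n. \tag{A.2}$$

### A.1. The proof of Theorem 3.1

We need three lemmas, which are proved in the next three subsections.

**Lemma A.1.** *Fix $\theta\in(0,1)$ and $\delta,L>0$. For all large $n$ and all $n\times n$ projectors $Q$ and $H$, with probability at least $1-e^{-Ln}$,*

$$\Big|\log\det(I-\theta QH^\pi)-\log\sum_T\mu_{H^\pi}(T)\det(I-\theta Q[T])\Big|\le\delta n .$$

In the next two lemmas, convergence is uniform over projectors $H$ of rank $p$ with $H1_n=0$.

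**Lemma A.2.** *Under Assumption 2, there is $\rho\in(0,1)$ such that $\Pr(\|PH^\pi P\|\le1-\rho)\to1$.*

**Lemma A.3.** *Under Assumption 3, for every $\delta>0$ there is $\varepsilon>0$ with the following property. With probability tending to 1, $|a'H^\pi a-c_0|\le\delta$ for all unit vectors $a$ in the range of any $P_j-J$ with $k_j\le\varepsilon n$.*

We first prove (i). Put $U=(I-J)\mathcal ES^{-1/2}$ and $H=UU'$. By exchangeability, we may replace $\mathcal E$ by $\Pi\mathcal E$ and condition on $\mathcal E$. This preserves $S$ and replaces $H$ by $H^\pi$, so the lemmas apply to $H$. For $j\supseteq j_*$,

$$\mathcal L(j)-\mathcal L(j_*)=n\log(\Lambda_j/\Lambda_{j_*}),\qquad \Lambda_j=\det(I-P_jH). \tag{A.3}$$

Let $A_*$ and $A_r$ be orthonormal bases of the ranges of $P_{j_*}-J$ and $P_j-P_{j_*}$. Then $\Lambda_j/\Lambda_{j_*}$ is the determinant of the $r_j\times r_j$ Schur complement in $(A_*,A_r)'(I-H)(A_*,A_r)$.

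*Small overspecified models.* The eigenvalues of a Schur complement of a positive definite matrix lie between the extreme eigenvalues of that matrix. Hence Lemma A.3 and $k_*=o(n)$ give an $\varepsilon>0$ such that, with probability tending to 1,

$$\Big|\frac{\mathcal L(j)-\mathcal L(j_*)}{nr_j}-\log(1-c_0)\Big|\le\frac\delta3\qquad(j\supsetneq j_*,\ r_j\le\varepsilon n). \tag{A.4}$$

This also applies to the error matrix whose columns are $e_i$, $i\in T_n$, in random order. Its rows are exchangeable, and for it

$$\mathcal L(j)-\mathcal L(j_*)=-n\{\ell_j(T_n)-\ell_{j_*}(T_n)\}.$$

If the event $M_n>\delta$ is disjoint from (A.4) for this matrix, it has probability $o(1)$ and there is nothing to prove. Otherwise we obtain the nonrandom inequalities

$$\frac{m(j)-m(j_*)}{nr_j}+\log(1-c_0)>\frac{2\delta}3\qquad(j\in\mathcal J_+,\ 0<r_j\le\varepsilon n).$$

By (A.4) for the actual errors, all these models lose to $j_*$ with probability tending to 1.

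*Large overspecified models.* Let $\mathcal G$ be the family of sets $T$ of size $p$ for which the margin (2.1) exceeds $\delta$ and $\|P[T]\|\le1-\kappa$. Since $\|P[T]\|$ increases with $T$, Assumption 2(b) shows that the uniform measure of $\mathcal G$ is at least $\Pr(M_n>\delta)-o(1)$. For $T\in\mathcal G$, we have $\ell_{j_*}(T)\le(k_*+1)\log(1/\kappa)=o(n)$. Consequently, for $j\in\mathcal J_+$ with $r_j>\varepsilon n$,

$$\ell_j(T)\le\frac{m(j)-m(j_*)}n-\delta\varepsilon n+o(n).$$

Choose $\theta\in(0,1)$ with $(1-\theta)/\rho\le\delta\varepsilon/4$. By (A.2), Lemma A.2 and a union bound over at most $2^n$ models in Lemma A.1, the following hold together with probability at least $\Pr(M_n>\delta)-o(1)$:

- $\mu_H(\mathcal G)\ge1/n$;
- $\|PHP\|\le1-\rho$;
- the bound of Lemma A.1, with error $\delta\varepsilon n/4$, for every $Q=P_j$.

For $0\le x\le1-\rho$, we have $\log(1-\theta x)-\log(1-x)\le(1-\theta)/\rho$. Also $\det(I-\theta P_j[T])\ge e^{-\ell_j(T)}$. Therefore

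$$\log\Lambda_j\ge\log\det(I-\theta P_jH)-\frac{\delta\varepsilon n}4\ge-\max_{T\in\mathcal G}\ell_j(T)-\log n-\frac{\delta\varepsilon n}2 .$$

Since $\Lambda_{j_*}\le1$, (A.3) now gives

$$\frac{\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)}n\ge\frac{\delta\varepsilon n}2-o(n)>0$$

simultaneously for all large models. If $k=o(n)$, there are eventually no large models, and Lemma A.3 supplies the bound $\|PHP\|\le1-\rho$.

*Underspecified models.* Let $A$ be an $n\times s_j$ orthonormal basis of the range of $P_{j_+}-P_j$. Put

$$B=A'X\Theta S^{-1/2},\qquad F=A'U,\qquad W=U'(I-P_{j_+})U.$$

Then $B'B=\Omega_j$, $\|F\|\le1$ and $\rho I\preceq W\preceq I$. Moreover,

$$\frac{\det\hat\Sigma_j}{\det\hat\Sigma_{j_+}}=\det\{I_{s_j}+(B+F)W^{-1}(B+F)'\}.$$

For a unit vector $x$, the norms $\|B'x\|$ and $\|(B+F)'x\|$ differ by at most 1. Since $1+(u+1)^2\le3(1+u^2)$, the matrices $I+BB'$ and $I+(B+F)(B+F)'$ are within a factor 3 of each other in the positive semidefinite order. Hence

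$$-s_j\log3\le\frac{\mathcal L(j)-\mathcal L(j_+)}n-\log\det(I_p+\Omega_j)\le s_j\log\frac3\rho. \tag{A.5}$$

Condition C1 gives $\mathrm{IC}_m(j)>\mathrm{IC}_m(j_+)\ge\mathrm{IC}_m(j_*)$. This proves (i).

For (ii), fix $n$ and let the $i$th row of $\mathcal E$ be $e^{Lu_i}g_i'$. Here the $u_i$ are uniform on $(0,1)$, the $g_i$ are $N_p(0,I_p)$, and all are independent. The indices of the $p$ largest $u_i$ form a uniformly random set $T_n$.

Multiply $\mathcal E$ on the right by the inverse of its submatrix with rows in $T_n$. This does not change $\mathcal L(j)-\mathcal L(j_*)$ for $j\supseteq j_*$. As $L\to\infty$, the product converges almost surely to the matrix with columns $e_i$, $i\in T_n$. On $\{M_n<0\}$, some overspecified model therefore beats $j_*$ for all large $L$. By dominated convergence, a sufficiently large $L=L_n$ gives (ii). ∎

### A.2. The proof of Lemma A.1

*Step 1: traces are insensitive to signs.* Fix $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i=\pm1$. We generate $\pi$ as a matching between $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$. At step $t$, draw an unused index $i_t$ from the first set and, independently, an unused index $x_t$ from the second, both uniformly. In $\mathbb R^{2n}$, put

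$$E_t=e_{i_t}e_{x_t}'+e_{x_t}e_{i_t}',\qquad G_t=\sum_{s\le t}E_s,\qquad \tilde G_t=\sum_{s\le t}d_{i_s}E_s .$$

Both $G_t$ and $\tilde G_t$ have norm at most 1. A *word of degree $q$* is an expression $W(G)=N_0GN_1\cdots GN_q$, with nonrandom matrices $N_l$ of norm at most 1.

We claim that, for all $q,\delta,L$ and all $n\ge n_0(q,\delta,L)$,

$$\Pr\{|\operatorname{tr}W(G_t)-\operatorname{tr}W(\tilde G_t)|>\delta n\}\le e^{-Ln} \tag{A.6}$$

for every word of degree $q$, every $D$ and every $t\le n$.

We use induction on $q$, the case $q=0$ being trivial. A diagonal sign matrix can be absorbed into $N_0$, and there are $4^n$ such matrices. The induction hypothesis therefore implies the following. For any $\gamma>0$ and any word $V$ of degree less than $q$,

$$\sum_{v=1}^{2n}|V(G_t)_{vv}-V(\tilde G_t)_{vv}|\le\gamma n \tag{A.7}$$

fails with probability below $e^{-L'n}$, for every fixed $L'$ and all large $n$.

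Write $i=i_{t+1}$ and $x=x_{t+1}$, and expand $\operatorname{tr}W(G_t+E_{t+1})-\operatorname{tr}W(G_t)$. Each term chooses $b\ge1$ occurrences of $G$ and replaces each by $e_ie_x'$ or $e_xe_i'$. By cyclicity, the term is a product of $b$ entries $V(G_t)_{uv}$ with $u,v\in\{i,x\}$. The words $V$ have degree less than $q$ and belong to a list $\mathcal V$ of at most $q^2$ words determined by $W$.

The expansion for $\tilde G_t$ is the same, with an additional factor $d_i^b$. Each replacement switches between $i$ and $x$. Thus, if all $b$ entries are diagonal, then $b$ is even and $d_i^b=1$.

All entries are bounded by 1. It follows that the two increments differ by at most $C_q\zeta_t$, where $C_q$ depends only on $q$ and $\zeta_t\le2$ is the largest of the following numbers over $V\in\mathcal V$:

- the absolute values of the $(i,x)$ and $(x,i)$ entries of $V(G_t)$ and $V(\tilde G_t)$;
- the differences $|V(G_t)_{vv}-V(\tilde G_t)_{vv}|$ for $v=i,x$.

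Fix $\eta\in(0,1)$. Call a step $t\le(1-\eta)n$ *bad* if (A.7) holds for all $V\in\mathcal V$ but $\zeta_t>\eta$. Given the past, $i$ and $x$ are independent, and each is uniform over at least $\eta n$ values. Rows and columns of a word have norm at most 1. Markov's inequality therefore bounds the conditional probability of a bad step by

$$\xi=q^2\Big(\frac4{\eta^3n}+\frac{2\gamma}{\eta^2}\Big).$$

By successive conditioning, the probability of at least $\eta n$ bad steps is at most $2^n\xi^{\eta n}$. This is below $e^{-2Ln}$ if $\gamma$ is small and $n$ is large. The probability that (A.7) fails for some $t$ and $V\in\mathcal V$ is also below $e^{-2Ln}$ for large $n$.

Outside these events, $\sum_t\zeta_t\le5\eta n+2$. Choosing $\eta$ small proves (A.6).

*Step 2: averaging over signs.* Apply (A.6) at $t=n$ to the words $\{(Q\oplus0)G(0\oplus H)G\}^m$. The two traces are $\operatorname{tr}(QH^\pi)^m$ and $\operatorname{tr}(QDH^\pi D)^m$. In the series

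$$\log\det(I-\theta QH^\pi)=-\sum_{m\ge1}\frac{\theta^m}m\operatorname{tr}(QH^\pi)^m,$$

every trace is at most $n$, and the same holds with $DH^\pi D$ in place of $H^\pi$. Truncate the series and take a union bound over the $2^n$ choices of $D$. With probability at least $1-e^{-Ln}$,

$$\max_D|\log\det(I-\theta QDH^\pi D)-\log\det(I-\theta QH^\pi)|\le\delta n .$$

The same bound then holds for the logarithm of the average over $D$. By the Cauchy–Binet formula, this average is

$$2^{-n}\sum_D\det(I-\theta QDH^\pi D)=\sum_F(-\theta)^{\#F}\det Q[F]\,\det H^\pi[F]=\sum_T\mu_{H^\pi}(T)\det(I-\theta Q[T]).$$

This proves the lemma. ∎

### A.3. The proof of Lemma A.2

Let $K=I-H$, and let $\mathcal A$ be the range of $P-J$. For $a\in\mathcal A$, write $y=\Pi'a$. Since $H1_n=0$, it suffices to find $\sigma>0$ such that, with probability tending to 1, $\|Ky\|>\sigma^2$ for all unit $a\in\mathcal A$. We may then take $\rho=\sigma^4$.

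Split $\{1,\dots,n\}$ into $B=\lceil4/\kappa\rceil$ blocks of size at most $\lceil n/B\rceil$. One block, $\mathcal I_0$, satisfies $\operatorname{tr}K[\mathcal I_0]\ge(n-p)/B$. Below, $\mathcal I$ ranges over the unions of $\mathcal I_0$ with at most two other blocks. There are at most $B^2$ such sets, and $\#\mathcal I\le\lfloor\kappa n\rfloor$ for large $n$.

*Step 1: every unit vector varies on some $\mathcal I$.* For real $t$, the vector $a-t1_n$ lies in the range of $P$ and has norm at least 1. By Assumption 2(a), more than $\kappa n$ coordinates satisfy $|a_i-t|\ge\sqrt{\kappa/n}$.

Put $R^2=\max\{2/\kappa,\ 4B/(1-c_0)\}$, and call a coordinate *moderate* if its absolute value is at most $R/\sqrt n$. At most $n/R^2$ coordinates are not moderate. Let $w_{\mathcal I}(y)$ be the sum of $(y_u-y_v)^2$ over ordered pairs of moderate coordinates in $\mathcal I$.

Taking $t=y_u$ for each moderate $u$ shows that the corresponding sum over all coordinates is at least $\kappa^2n/4$. Hence some $\mathcal I$ satisfies

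$$w_{\mathcal I}(y)\ge\kappa^2n/(4B^2). \tag{A.8}$$

*Step 2: a bound for one vector.* Fix $\mathcal I$ and condition on $\pi$ outside $\mathcal I$. This determines whether a given $a$ satisfies (A.8). Suppose that it does, and condition further on the positions and values of its non-moderate coordinates.

The remaining values are uniformly permuted over a set $\mathcal I'\subseteq\mathcal I$ of size $N$. Their covariance matrix is $s^2(I_N-1_N1_N'/N)$, where

$$s^2=\frac{w_{\mathcal I}(y)}{2N(N-1)}\ge\frac{\kappa^2}{8B^2n}.$$

For large $n$, it follows that

$$E\|Ky\|^2\ge s^2(\operatorname{tr}K[\mathcal I']-1)\ge s^2\Big(\frac{n-p}B-\frac n{R^2}-1\Big)\ge\frac{\kappa^2(1-c_0)}{16B^3}=:(8\sigma_0)^2 .$$

By (A.1), the conditional probability of $\|Ky\|\le5\sigma_0$ is at most $2e^{-bn}$, where $b>0$ depends only on $\kappa$ and $c_0$.

*Step 3: few directions need to be tested.* Let $K_{\mathcal I}$ project onto the vectors in the range of $K$ that vanish on $\mathcal I$. Then $\|K_{\mathcal I}y\|\le\|Ky\|$, and $K_{\mathcal I}y$ depends only on $\pi$ outside $\mathcal I$. Also $\operatorname{rank}(I-K_{\mathcal I})\le p+\lfloor\kappa n\rfloor$.

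Let $\mathcal B\subseteq\mathcal A$ be spanned by the eigenvectors of the quadratic form $a\mapsto\|K_{\mathcal I}y\|^2$ with eigenvalues at most $\sigma^2$. Put $\theta=1-\sigma^2$. The compression of $I-\theta(I-K_{\mathcal I})^\pi$ to the range of $P$ has all eigenvalues at most 1, and at least $\dim\mathcal B$ of them are at most $2\sigma^2$. Lemma A.1, (A.2) and Assumption 2(b) give, with probability tending to 1,

$$(2\sigma^2)^{\dim\mathcal B}\ge\det\{I-\theta P(I-K_{\mathcal I})^\pi\}\ge e^{-n}n^{-1}\kappa^n .$$

We can therefore fix $\sigma\le\sigma_0$ so small that

$$(1+1/\sigma_0)^{\dim\mathcal B}\le e^{bn/2} \tag{A.9}$$

with probability tending to 1.

*Step 4: a union bound.* Let $\mathcal S$ be the set of unit $a\in\mathcal A$ that satisfy (A.8) and $\|K_{\mathcal I}y\|\le\sigma^2$. Both $\mathcal S$ and $\mathcal B$ are determined by $\pi$ outside $\mathcal I$. Each point of $\mathcal S$ is within $\sigma$ of its projection onto $\mathcal B$.

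Choose a maximal $4\sigma_0$-separated subset of $\mathcal S$. Its projections are $2\sigma_0$-separated in the unit ball of $\mathcal B$. Under (A.9), it therefore has at most $e^{bn/2}$ points.

If some $a\in\mathcal S$ has $\|Ky\|\le\sigma^2$, then one of these points has $\|Ky\|\le5\sigma_0$. By Step 2, this has conditional probability at most $2e^{-bn/2}$. By Step 1, every unit $a$ with $\|Ky\|\le\sigma^2$ belongs to $\mathcal S$ for some $\mathcal I$. Summing over $\mathcal I$ completes the proof. ∎

### A.4. The proof of Lemma A.3

Fix $\eta\in(0,1)$. By Assumption 3, there is $\varepsilon_0>0$ such that $\|P_j[T]\|\le\eta^2$ whenever $k_j,\#T\le\varepsilon_0n$ and $n$ is large.

Let $a$ be a unit vector in the range of such a $P_j-J$. Write $a=b+w$, where $w$ consists of the coordinates exceeding $(\varepsilon_0n)^{-1/2}$ in absolute value. There are at most $\varepsilon_0n$ of these, so $\|w\|\le\eta$.

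Since $a'1_n=0$ and $H1_n=0$, we have $E\|H\Pi'a\|^2=p/(n-1)$. Applying (A.1) to $\|H\Pi'b\|$ gives, for large $n$,

$$\Pr\big(\big|\|H\Pi'a\|-\sqrt{c_0}\big|>3\eta\big)\le2\exp\{-\eta^2\varepsilon_0n/(4C)\}.$$

The unit spheres of all models with $k_j\le\varepsilon n$ have $\eta$-nets of total size at most $\{3e/(\varepsilon\eta)\}^{\varepsilon n}$. If $\varepsilon\le\varepsilon_0$ is small enough, the union bound tends to 0. Then $|\|H\Pi'a\|-\sqrt{c_0}|\le4\eta$ on all these spheres, and a small $\eta$ gives the lemma. ∎

### A.5. The proof of Corollary 3.1

Put $S_0=\Sigma^{-1/2}S\Sigma^{-1/2}$, and let $O$ be an orthonormal basis of the row space of $\Theta\Sigma^{-1/2}$. It has at most $k_*$ columns. We show that

$$O'S_0^{-1}O\succeq(nk_*\zeta)^{-1}I,\qquad 1\le\zeta=O_p(1). \tag{A.10}$$

We use the inequality $x'S_0^{-1}x\ge(x'v)^2/(v'S_0v)$ for unit vectors $x$ in the range of $O$.

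In case (a), take $v=x$. Since $ES_0\preceq nI$, we have $E\operatorname{tr}(O'S_0O)\le nk_*$, and (A.10) follows.

In case (b), choose $L$ with $\Pr(\varrho>L)<c_0/4$. Let $Q$ project onto the orthogonal complement of $\{g_i:\varrho_i>L\}$. With probability tending to 1, $Q$ has rank at least $p/2$, and given its rank it is uniformly distributed. As $k_*$ is bounded, $O'QO\succeq I/3$ with probability tending to 1. Take $v=Qx$. Then

$$v'S_0v\le L^2\sum_{\varrho_i\le L}\|O'Qg_i\|^2,$$

and the right-hand side has expectation at most $L^2nk_*$. This again gives (A.10).

It follows that $\Theta S^{-1}\Theta'\succeq(nk_*\zeta)^{-1}\Theta\Sigma^{-1}\Theta'$. Since $\operatorname{rank}\Delta_j\le s_j$, we obtain, simultaneously for all $j$,

$$\log\det(I_p+\Omega_j)\ge\log\det\{I_p+\Delta_j/(nk_*)\}-s_j\log\zeta .$$

This proves (i).

In (ii), the overspecified models are excluded by (A.4). For $j\in\mathcal J_-$, the last display, (A.4) and (A.5) give

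$$\frac{\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)}n\ge\gamma_j\log p+\frac{m(j)-m(j_*)}n-O_p(1),$$

which tends to $\infty$ in probability. ∎

### A.6. The proof of Theorem 3.2

On $\{\hat j_m=j_*\}$, the matrix $S$ is nonsingular. Condition as in Appendix A.1, and write $r=r_j$. A Schur complement is dominated by the corresponding diagonal block, so

$$\Lambda_j/\Lambda_{j_*}\le\det(A_r'K^\pi A_r),\qquad K=I-J-H .$$

The right-hand side equals $\langle w,(\wedge^rK^\pi)w\rangle$, where the unit vector $w$ is the exterior product of the columns of $A_r$.

The symmetric group acts absolutely irreducibly on $\wedge^r(1_n^\perp)$ [12, Proposition 3.12]. By Schur's lemma, $E(\wedge^rK^\pi)$ is a scalar on this space. Taking traces identifies the scalar as

$$\binom{n-1-p}r\Big/\binom{n-1}r=\prod_{i=1}^r\Big(1-\frac p{n-i}\Big).$$

Correct selection requires $\Lambda_j/\Lambda_{j_*}>\exp[-\{m(j)-m(j_*)\}/n]$, so Markov's inequality gives the bound. For the AIC and $j=\omega$, the logarithm of the bound divided by $n$ converges to

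$$2\alpha c_0+\int_0^\alpha\log\Big(1-\frac{c_0}{1-u}\Big)du=\phi(\alpha,c_0).$$

This proves the theorem. ∎

### A.7. The proof of Theorem 3.3

Every exceptional event below has a joint probability, in the design and the deleted set, that is summable in $n$. By Fubini's theorem, its conditional probability tends to 0 for almost every sequence of designs. Put $\tilde Z=(1_n,Z)$, and call the first $\lfloor\beta n\rfloor$ rows *active*.

We use two standard estimates for an $N\times q$ random matrix.

- Suppose that the entries are independent, symmetric, uniformly sub-Gaussian and of variance 1, and that $N\ge(1+\tau)q$ for a fixed $\tau>0$. Then the smallest singular value is at least a constant times $\sqrt N$, except with probability exponentially small in $N$ [15, Theorem 3.1].
- Suppose that the rows are independent, centred, isotropic and uniformly sub-Gaussian. Then the norm is at most $C(\sqrt N+\sqrt q+t)$, except with probability $2e^{-t^2}$ [21, Theorem 4.6.1].

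*Assumption 2.* Choose $\tau>0$ with $(1+2\tau)\alpha<\beta(1-c_0)$. Multiplying the active rows of $\tilde Z$ by independent signs makes their entries independent and symmetric, without changing singular values. Hence any fixed set of at least $(1+\tau)k$ active rows has smallest singular value at least $u\sqrt n$, except with probability $e^{-vn}$, for constants $u,v>0$. Also $\|\tilde Z\|\le C\sqrt n$, except with exponentially small probability.

Let $\kappa$ be small. By Hoeffding's inequality, a random deletion of $p+\lfloor\kappa n\rfloor$ rows leaves at least $(1+\tau)k$ active rows, except with exponentially small probability. Every deletion of at most $\kappa n$ rows also does so, and there are at most $e^{vn/2}$ such deletions. Taking $\kappa\le u^2/C^2$ proves Assumption 2.

*Assumption 3.* Let $V_j$ be an orthonormal basis for the span of the columns of $\Xi$ indexed by $j$. Then $X_j$ and $ZV_j$ have the same column space. Write $Z_T$ for the rows of $Z$ in $T$. The second estimate and a union bound give

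$$\max_{k_j,\,\#T\le\varepsilon n}\|Z_TV_j\|^2\le Cn\varepsilon\log(e/\varepsilon).$$

The intercept contributes at most $\varepsilon n$ to the squared norm. Dividing by $u^2n$ proves Assumption 3.

*The deletion loss.* Write $T=T_n$. On the events above, the singular values of $\tilde Z/\sqrt n$, before and after deletion, lie in $[u,C]$. Removing the intercept therefore changes $\ell_j(T)$ by $O(1)$, and

$$\ell_j(T)=\log\det(V_j'Z'ZV_j/n)-\log\det(V_j'Z_{T^c}'Z_{T^c}V_j/n)+O(1). \tag{A.11}$$

Condition on $T$. The numbers $N$ of active rows in the two terms are $\beta n+o(n)$ and $\beta(1-c_0)n+o(n)$, outside an event of summable probability.

Let $f(s)=2\log s$ for $s\ge u$, extended linearly and differentiably to $[0,u]$. On the events above, each log-determinant in (A.11) equals $\sum_if(s_i)$, where the $s_i$ are the singular values of the relevant matrix divided by $\sqrt n$.

Both $2s/u$ and $2s/u-f(s)$ are convex, nondecreasing and $(2/u)$-Lipschitz. Thus $\sum_if(s_i)$ is a difference of convex $(2/u)$-Lipschitz functions of the entries of $Z$, as in [13]. Talagrand's inequality for bounded independent variables [20], or Gaussian concentration, shows that a deviation of $\delta n$ from the mean has probability $O(e^{-b\delta^2n^2})$ for some $b>0$. This permits a union bound over all $2^k$ subsets.

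It remains to find the means, and it suffices to do so along subsequences on which $k_j/n\to x$. The case $x=0$ is immediate, so let $x>0$. The active rows of $ZV_j$ are i.i.d. and isotropic. Their quadratic forms with matrices of bounded norm have variance $O(n)$. By [7, Theorem 1.1], these properties imply the Marchenko–Pastur law.

The function $f$ has at most linear growth, and $n^{-1}E\sum_is_i^2$ is bounded. Hence $n^{-1}E\sum_if(s_i)$ has the same limit as for normal entries. For normal entries, Bartlett's decomposition [19] writes the determinant as a product of independent variables $\chi^2_{N-i+1}/n$, $i=1,\dots,k_j$. The limit is therefore

$$\int_0^x\log\big(\lim N/n-t\big)\,dt .$$

Subtracting the two limits in (A.11) gives $\psi_\beta(x)$. ∎

### A.8. The proof of Corollary 3.2

The function $\psi_\beta(x)/x$ is increasing and tends to $-\log(1-c_0)$ as $x\downarrow0$. Put $x_j=r_j/n$. We use (A.4), applied to the deletion errors, for small models, and Theorem 3.3 for the others. Uniformly over $j\supsetneq j_*$, this gives

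$$\frac{\ell_j(T_n)-\ell_{j_*}(T_n)}{r_j}=\frac{\psi_\beta(x_j)}{x_j}+o_p(1).$$

For the AIC, it follows that

$$M_n\xrightarrow{p}2c_0-\frac{\psi_\beta(\alpha)}\alpha=\frac\beta\alpha\,\phi\Big(\frac\alpha\beta,c_0\Big).$$

For the $\mathrm{AIC_c}$, direct calculation gives

$$\frac{m(j)-m(j_*)}{nr_j}=\frac{c_0(2-c_0)}{(1-c_0)(1-c_0-x_j)}+o(1).$$

Since $\psi_1(x)/x\le c_0/(1-c_0-x)$, we have $M_n\ge c_0-o_p(1)$ when $\beta=1$.

For the BIC, $M_n\to\infty$ in probability. All three assertions now follow from Theorem 3.1. ∎
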